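\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
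\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Predicting the Jordan Form of a Mean Matrix\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao \cite{zhao} used quantifier elimination to predict, with finitely many errors, whether the mean of i.i.d.\ random matrices is diagonalizable. Efficiency and finite-sample behavior were left open. We address both, for the entire Jordan structure and uniformly in the dimension $d$. The Jordan block sizes turn out to be the eigenvalues of a Hermitian matrix that is determined, stably, by a \emph{linear} commutator equation. For a nilpotent matrix, one ridge regression recovers all block sizes from noise of order $\max\{d,\kappa\}^{-2}$, where $\kappa$ is the norm of the smallest solution of that equation. A polynomial-time extension handles several unknown eigenvalues. We then prove that $\kappa$ is polynomially bounded with high probability on \emph{every} complex similarity class, under a Gaussian weight centered anywhere in its closure. Hence, in any class with boundedly many, polynomially separated eigenvalues, most matrices have a Jordan structure that can be computed in polynomial time from inverse-polynomial noise, or from polynomially many samples. The number and the lengths of the blocks are unrestricted. The classical staircase algorithm can fail at exponentially small noise on matrices that our method handles.
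\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $X_1,X_2,\ldots$ be bounded i.i.d.\ random $d\times d$ matrices with mean
\[
 M=\E X_1 .
\]
After each observation a learner announces a property of $M$, and aims to be wrong only finitely often almost surely. Wu and Santhanam \cite{wu} asked whether diagonalizability can be predicted in this sense. Zhao \cite{zhao} proved that it can, as can every semialgebraic property of $M$. That proof fixes $d$ and bounds neither the time of the last error nor the cost of a prediction. Its conclusion asks for finite-sample guarantees and for classes on which prediction is efficient.

Diagonalizability is one bit of the Jordan form, and the quantitative question is most interesting for the form as a whole. The empirical mean of $n$ samples differs from $M$ by about $n^{-1/2}$, so polynomially many samples provide only inverse-polynomial accuracy. We are led to the following problem, which is a quantitative version of an old one in numerical linear algebra \cite{kub,gw}.

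\begin{problem}
\label{prob:main}
Can the Jordan block sizes of $M$ be computed in polynomial time from an inverse-polynomially accurate approximation of $M$, for most matrices $M$ with a given Jordan form?
\end{problem}

Some matrices must be excluded, because different Jordan structures come arbitrarily close to each other. The standard methods, however, also fail on very simple matrices. Let $J_k$ be the nilpotent Jordan block of size $k$, and take
\begin{equation}
\label{eq:example}
 M=\tfrac12J_k\oplus J_k .
\end{equation}
Block sizes are determined by the ranks of powers, but the two nonzero singular values of $M^{k-1}$ are $1$ and $2^{1-k}$. The staircase algorithm avoids powers by deflating one kernel at a time, but its errors multiply from step to step. We show in Section~\ref{sec:example} that a perturbation of size $2^{1-k}$ makes it report the wrong sizes, although every singular value it inspects is either $0$ or at least $1/2$.

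Our method does not compute ranks. It obtains all the block sizes at an eigenvalue together, as the spectrum of one Hermitian matrix. We prove the following.

\begin{enumerate}[(i)]
 \item For nilpotent $M$, exactly one Hermitian matrix of the form $\Lambda=I-(MY-YM)$ satisfies $M\Lambda=0$. Its nonzero eigenvalues are the block sizes of $M$. A trace identity makes this uniqueness stable, so one least-squares problem recovers the sizes from noisy data. The condition number $\kappa(M)$ is the least possible norm of $Y$.
 \item On every complex similarity class, $\kappa$ is the length of the gradient of a plurisubharmonic function. An energy estimate then shows that $\kappa$ is polynomially bounded on most of the class, near every point and at every inverse-polynomial scale.
 \item The method extends to several unknown eigenvalues. This solves Problem~\ref{prob:main} over $\C$ for all Jordan forms with boundedly many, polynomially separated eigenvalues, and in particular for all nilpotent ones.
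 \item A single polynomial-time predictor makes finitely many errors on the Jordan type of every mean matrix. Its last error time is polynomial in the dimension and three condition numbers, none of which it needs to know and none of which can be omitted.
\end{enumerate}

\paragraph{Status of the question.}
For exactly given rational matrices, the Jordan form is computable in polynomial time \cite{cai,dkrs}. For inexact data, the standard tool is the staircase algorithm of Kublanovskaya \cite{kub}, developed by Ruhe \cite{ruhe}, Golub and Wilkinson \cite{gw}, and K{\aa}gstr\"om and Ruhe \cite{kr}. Edelman and Ma \cite{em} explained its failures geometrically. Zeng and Li \cite{zl} defined a regularized numerical Jordan form and gave a locally convergent iteration for it once the structure is known. Trojanowski and Wojtylak \cite{tw} recently estimated the largest block from matrix powers, assuming a well-conditioned Jordan basis. Every Jordan basis of \eqref{eq:example} is exponentially ill conditioned. Related distance problems are surveyed in \cite{np}. We know of no earlier method that provably tolerates inverse-polynomial noise on most matrices of each nilpotent class.

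Our notion of ``most'' follows the smoothed analysis of Spielman and Teng \cite{st}. Banks, Garza-Vargas, Kulkarni and Srivastava \cite{bgks} showed that a small Gaussian perturbation makes any matrix well conditioned for diagonalization. Such a perturbation destroys the Jordan structure, so we perturb inside the similarity class. For a single Jordan block, our commutator equation is the Calogero--Moser rank-one relation \cite{kks,wilson}. Our trace argument is in the spirit of Jacobson's lemma \cite{jacobson}.

\section{Model and main results}
\label{sec:model}

Matrices are complex and $d\times d$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $[A,B]=AB-BA$. The numbers $c_0,c_1,\ldots$ and the constants implied by $O(\cdot)$ are absolute.

Let $z_1,\ldots,z_s$ be the distinct eigenvalues of $M$, with algebraic multiplicities $m_a$, and put $N_a=M-z_aI$. The \emph{Jordan type} of $M$ is the unordered list of the $s$ multisets of block sizes. For $l\geq0$, let $P_{a,l}$ be the orthogonal projector onto
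\[
 E_{a,l}=\ker N_a\cap\im N_a^{\,l},
\]
and define
\[
 \Lambda_a=\sum_{l\geq0}P_{a,l},\qquad \Lambda=\sum_{a=1}^s\Lambda_a .
\]
Lemma~\ref{lem:size} shows that the nonzero eigenvalues of $\Lambda_a$ are the block sizes at $z_a$, and that the following quantity is well defined:
\begin{equation}
\label{eq:kappa}
 \kappa(M)=\min\bigl\{\|Y\|:[M,Y]=I-\Lambda\bigr\}.
\end{equation}
Two more quantities measure how well the eigenvalues can be told apart:
\begin{align*}
 g(M)&=\min\bigl(\{1\}\cup\{|z_a-z_b|:a\neq b\}\bigr),\\
 \tau(M)&=\max_a\,\min\bigl\{\|p(M)\|:p\in\C[z],\ p(z_a)=1,\ p(z_b)=0\text{ for }b\neq a\bigr\}.
\end{align*}
Only the values of $p$ are prescribed, and not its derivatives. Lagrange interpolation therefore gives, for any block sizes,
\begin{equation}
\label{eq:lagrange}
 \tau(M)\leq\sqrt d\,\bigl(2/g(M)\bigr)^{s-1}\qquad\text{if }\|M\|\leq1 .
\end{equation}
Also, $\tau(M)$ never exceeds the largest norm of a spectral projector. Set
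\[
 K(M)=\max\{d,\ \kappa(M),\ \tau(M),\ 1/g(M)\}.
\]
For nilpotent $M$ this is just $\max\{d,\kappa(M)\}$.

\begin{theorem}[Recovery from noisy data]
\label{thm:recovery}
\leavevmode
\begin{enumerate}[(a)]
 \item Let $M$ be nilpotent with $\|M\|_\op\leq1$. Suppose that $\|A-M\|_\op\leq\eps$, where $0<\eps\leq1/(500K(M)^2)$. Let $(\widehat Y,\widehat\Lambda)$ minimize
 \begin{equation}
 \label{eq:ridge}
  F(Y,\Gamma)=\bigl\|[A,Y]+\Gamma-I\bigr\|^2+\|A\Gamma\|^2+\eps^2\|Y\|^2
 \end{equation}
 over all $Y$ and all Hermitian $\Gamma$. Round the eigenvalues of $\widehat\Lambda$ to the nearest integers and discard the zeros. The result is the multiset of Jordan block sizes of $M$.
 \item There are a constant $c_0>0$ and a deterministic algorithm with the following properties. Its input is a matrix $A$ over $\Q(i)$ and a positive integer $K$, and its running time is polynomial in the bit size of $A$ and in $\log K$. If
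 \[
  \|M\|\leq1,\qquad K(M)\leq K,\qquad\|A-M\|\leq c_0K^{-22},
 \]
 then it outputs each distinct eigenvalue of $M$ to within $1/(8K)$, together with the exact block sizes at that eigenvalue.
\end{enumerate}
\end{theorem}

The next theorem says that $\kappa$ is rarely large. A similarity class $\cO$ is a complex submanifold of $\C^{d\times d}$, with a volume measure induced by the Frobenius metric. For $M_0\in\overline{\cO}$ and $\gamma>0$, let $\mu$ be the probability measure on $\cO$ given by
\begin{equation}
\label{eq:mu}
 d\mu(M)=Z^{-1}\exp\bigl(-\|M-M_0\|^2/\gamma^2\bigr)\,d\vol(M).
\end{equation}
This is a Gaussian perturbation of $M_0$ restricted to the class. The center $M_0$ may be arbitrarily ill conditioned, and may even have a more degenerate Jordan form.

\begin{theorem}[Smoothed bound on every similarity class]
\label{thm:smoothed}
Let $\cO$ be any similarity class, let $M_0\in\overline{\cO}$ satisfy $\|M_0\|\leq1$, and let $\gamma,\beta\in(0,1]$. Put $g=g(M_0)$ and $\ell=\log(ed/(g\gamma\beta))$. With probability at least $1-\beta$, a matrix $M$ drawn from $\mu$ satisfies
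\[
 \|M-M_0\|\leq c_1\gamma d\sqrt\ell
 \qquad\text{and}\qquad
 \kappa(M)\leq\frac{c_1d^5\ell^{3/2}}{\gamma\sqrt\beta}.
\]
\end{theorem}

\begin{corollary}[Answer to Problem~\ref{prob:main}]
\label{cor:main}
In Theorem~\ref{thm:smoothed}, suppose that the class has $s$ distinct eigenvalues. A polynomial-time algorithm, given $s,g,\gamma,\beta$ but not the class, has the following property. With probability at least $1-\beta$ over $M\sim\mu$, it returns the Jordan type of $M$ on every input $A$ with
\[
 \|A-M\|\leq\Bigl(\frac{g\gamma\beta}{2d}\Bigr)^{c_2s}.
\]
\end{corollary}

The noise here may be chosen adversarially after $M$ is drawn. For nilpotent classes $s=g=1$, so $O(\log(2d/(\gamma\beta)))$ correct bits per entry suffice.

Finally we return to sampling. We normalize the observations by $\|X_i\|\leq1$. The binary matrices of \cite{wu,zhao} satisfy this after division by $d$, which increases $K(M)$ by a factor of at most $d$.

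\begin{theorem}[Efficient prediction]
\label{thm:prediction}
There are rules $\Phi_n$, computable from the empirical mean of $X_1,\ldots,X_n$ in time polynomial in $d$ and $\log n$, such that for every law with $\|X_1\|\leq1$ and every $n\geq(K(M)+1)^{45}$,
\[
 \Pp\bigl(\Phi_{n'}\text{ is the Jordan type of $M$ for all }n'\geq n\bigr)\geq1-c_3\exp(-c_4n^{1/45}).
\]
In particular, the rules err only finitely often, almost surely, for every mean. The same guarantee holds for diagonalizability over $\C$ and, if $M$ is real, over $\R$. If $M$ is known to be nilpotent, $O(K(M)^4\log(e/\beta))$ samples determine its Jordan type with probability $1-\beta$.
\end{theorem}

Section~\ref{sec:commutator} proves Theorem~\ref{thm:recovery}(a), and Section~\ref{sec:geometry} proves Theorem~\ref{thm:smoothed}. The remaining statements are proved in Section~\ref{sec:general}.

\section{Reading block sizes from a commutator equation}
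\label{sec:commutator}

We first show that the block sizes solve a linear system, and then that every approximate solution of moderate norm is close to the true one. We often use the identity
\begin{equation}
\label{eq:cyclic}
 \tr\bigl(C[M,Y]\bigr)=\tr\bigl([C,M]Y\bigr).
\end{equation}
It implies that the range of $Y\mapsto[M,Y]$ consists exactly of the matrices $W$ with $\tr(CW)=0$ for all $C$ commuting with $M$.

\subsection{The size operator}

Put $V_{a,l}=\ker N_a^{\,l}$, and let $G_a=V_{a,d}$ be the generalized eigenspace. The map $N_a^{\,l}$ induces an isomorphism
\begin{equation}
\label{eq:iso}
 V_{a,l+1}/V_{a,l}\longrightarrow E_{a,l}.
\end{equation}
Both sides have dimension $w_{a,l}$, the number of blocks at $z_a$ of size greater than $l$.

\begin{lemma}[Size operator]
\label{lem:size}
The matrix $\Lambda_a$ is positive semidefinite, $N_a\Lambda_a=0$, and the nonzero eigenvalues of $\Lambda_a$ are the block sizes at $z_a$, with multiplicity. Moreover $\|\Lambda_a\|\leq m_a$, and $I-\Lambda=[M,Y]$ for some $Y$.
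\end{lemma}

\begin{proof}
The spaces $E_{a,l}$ decrease with $l$ and lie in $\ker N_a$. Thus $\Lambda_a$ vanishes on $E_{a,0}^\perp$ and acts as the scalar $k$ on $E_{a,k-1}\ominus E_{a,k}$. The dimension of the latter space is the number of blocks of size $k$. This proves the first sentence, and $\|\Lambda_a\|\leq\tr\Lambda_a=m_a$.

If $C$ commutes with $M$, it preserves all the spaces in \eqref{eq:iso} and commutes with that isomorphism. Hence
\[
 \tr(C\Lambda)=\sum_{a,l}\tr\bigl(C|_{E_{a,l}}\bigr)=\sum_{a,l}\tr\bigl(C|_{V_{a,l+1}/V_{a,l}}\bigr)=\sum_a\tr\bigl(C|_{G_a}\bigr)=\tr C .
\]
So $I-\Lambda$ lies in the range of $Y\mapsto[M,Y]$.
\end{proof}

\subsection{Stability without a spectral gap}

The usual perturbation bounds for a linear system involve its smallest nonzero singular value, which we do not control. The next lemma takes their place.

\begin{lemma}[Trace inequality]
\label{lem:trace}
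Let $N,D,R$ be arbitrary matrices such that $W=[N,D]+R$ is Hermitian. Then
\[
 \|W\|^2\leq4\|D\|\bigl(\|NW\|+\|NR\|\bigr)+6\|R\|^2 .
\]
\end{lemma}

\begin{proof}
Put $U=[N,D]=W-R$. Cyclicity of the trace gives
\[
 \tr U^2=2\tr(NDND)-2\tr(N^2D^2)=-2\tr(DNU).
\]
Since $W$ is Hermitian, $\|W\|^2=\tr W^2=\tr U^2+2\tr(WR)-\tr R^2$. Therefore
\[
 \|W\|^2\leq2\|D\|\bigl(\|NW\|+\|NR\|\bigr)+2\|W\|\|R\|+\|R\|^2 .
\]
Now use $2\|W\|\|R\|\leq\frac12\|W\|^2+2\|R\|^2$ and rearrange.
\end{proof}

In particular, a Hermitian matrix $W=[N,D]$ with $NW=0$ is zero. This is the uniqueness asserted in item (i) of the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}(a)]
Write $K=K(M)$ and let $Y$ attain \eqref{eq:kappa}. By Lemma~\ref{lem:size},
\[
 [A,Y]+\Lambda-I=[A-M,Y],\qquad A\Lambda=(A-M)\Lambda,
\]
so $F(Y,\Lambda)\leq6\eps^2K^2$. The quadratic part of $F$ is positive definite, so the minimizer is unique. Put $D=\widehat Y-Y$, $W=\Lambda-\widehat\Lambda$ and $R=W-[A,D]$. The Pythagorean identity for least squares reads
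\[
 F(Y,\Lambda)=F(\widehat Y,\widehat\Lambda)+\|R\|^2+\|AW\|^2+\eps^2\|D\|^2 .
\]
Hence $\|R\|,\|AW\|\leq\sqrt6\,\eps K$ and $\|D\|\leq\sqrt6\,K$. Since $\|A\|_\op\leq2$, Lemma~\ref{lem:trace} with $N=A$ gives
\[
 \|W\|^2\leq72\eps K^2+36\eps^2K^2\leq108\eps K^2<\tfrac14 .
\]
By Weyl's inequality, each eigenvalue of $\widehat\Lambda$ differs by less than $1/2$ from the corresponding eigenvalue of $\Lambda$. Lemma~\ref{lem:size} finishes the proof.
\end{proof}

\section{Complex geometry of a similarity class}
\label{sec:geometry}

Fix $\cO$ and $M_0$ as in Theorem~\ref{thm:smoothed}. All matrices in $\overline{\cO}$ have the same eigenvalues, so $|z_a|\leq1$. The tangent space of $\cO$ at $M$ is $\{[X,M]:X\in\C^{d\times d}\}$, and its complex dimension is
\[
 m=d^2-\sum_{a,l}w_{a,l}^2;
\]
see \cite{de}. If $m=0$, the class is one scalar matrix and $\kappa=0$. We assume $m>0$.

We will write $\kappa=|\nabla u|$ for a subharmonic function $u$. The gradient of such a function is controlled on average by the size of the function. Since $u$ is a logarithm, volume estimates that lose exponential factors are enough to bound that size polynomially.

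\subsection{A plurisubharmonic potential}

Let $J\in\cO$ be in Jordan form. For a subspace $E$ with orthonormal basis $e_1,\ldots,e_k$, write $|S|_E=\|Se_1\wedge\cdots\wedge Se_k\|$, and put $|S|_{\{0\}}=1$. For $M=SJS^{-1}$ define
\begin{equation}
\label{eq:u}
 u(M)=\sum_{a,l}\log|S|_{E_{a,l}(J)}-\log|\det S| .
\end{equation}

To see that this depends only on $M$, let $\nu_{a,l}(M)$ be the modulus of the determinant of \eqref{eq:iso} in orthonormal bases, identifying the quotient with $V_{a,l+1}\ominus V_{a,l}$. Let $Q$ be a matrix whose columns are orthonormal bases of $G_1,\ldots,G_s$ in turn, and put $\alpha(M)=|\det Q|\in(0,1]$. The matrix $S$ intertwines the maps \eqref{eq:iso} for $J$ and for $M$, and $\nu_{a,l}(J)=1$. Taking determinants and multiplying over $l$ gives
\[
 \prod_l|S|_{E_{a,l}(J)}=|S|_{G_a(J)}\prod_l\nu_{a,l}(M).
\]
The spaces $G_a(J)$ are orthogonal, so $|\det S|=\alpha(M)\prod_a|S|_{G_a(J)}$. Thus
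\begin{equation}
\label{eq:eu}
 e^{u(M)}=\alpha(M)^{-1}\prod_{a,l}\nu_{a,l}(M).
\end{equation}

\begin{proposition}[The condition number is a gradient]
\label{prop:potential}
The function $u$ is smooth and subharmonic on $\cO$, and $|\nabla u|=\kappa$. For $R\geq1$ and $\|M\|\leq R$,
\begin{equation}
\label{eq:upper}
 u(M)\leq d^2\log(12R^2/g).
\end{equation}
For all $R\geq1$ and $T\in\R$, the set $\{M\in\cO:\|M\|\leq R,\ u(M)\geq-T\}$ is compact.
\end{proposition}

\begin{proof}
\emph{Subharmonicity.} The map $S\mapsto SJS^{-1}$ is a holomorphic submersion onto $\cO$, so locally $S$ can be chosen to depend holomorphically on $M$. Each term of the sum in \eqref{eq:u} is then the logarithm of the norm of a nonvanishing holomorphic vector, and $\log|\det S|$ is pluriharmonic. Hence $u$ is smooth and plurisubharmonic. The induced metric on $\cO$ is K\"ahler, so $u$ is subharmonic.

\emph{Gradient.} Let $Y$ attain \eqref{eq:kappa}. Replace $S$ by $e^{tX}S$ in \eqref{eq:u} and differentiate at $t=0$. The derivative of $u$ in the direction $[X,M]$ is
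\[
 \sum_{a,l}\Re\tr(XP_{a,l})-\Re\tr X=-\Re\tr\bigl(X[M,Y]\bigr)=-\Re\tr\bigl([X,M]Y\bigr).
\]
So $\nabla u$ is the tangential component of $-Y^*$. Minimality of $Y$ means that $\tr(CY^*)=0$ for all $C$ commuting with $M$. By the remark after \eqref{eq:cyclic}, $Y^*$ is itself tangent. Thus $\nabla u=-Y^*$.

\emph{Upper bound.} We have $\nu_{a,l}\leq(2R)^{lw_{a,l}}$ and $\sum_{a,l}lw_{a,l}\leq d^2$. On the circle $|\zeta-z_a|=g/2$,
\[
 \|(\zeta I-M)^{-1}\|_\op\leq\frac{\|\zeta I-M\|_\op^{d-1}}{|\det(\zeta I-M)|}\leq(3R)^{d-1}(2/g)^d .
\]
By Cauchy's formula, each spectral projector has operator norm at most $(6R/g)^{d-1}$. The block rows of $Q^{-1}$ have the same operator norms as these projectors, so Hadamard's inequality gives $\alpha^{-1}\leq(6R/g)^{d^2}$. Now \eqref{eq:upper} follows from \eqref{eq:eu}.

\emph{Compactness.} On the set in question, every factor in \eqref{eq:eu} is bounded above and their product is bounded below. Hence each $\nu_{a,l}$ is bounded away from zero. Given a sequence in the set, pass to a subsequence along which the matrices converge to some $M'$ and each $V_{a,l}$ converges to a subspace $V'_{a,l}$. Then $M'-z_aI$ maps $V'_{a,l+1}$ into $V'_{a,l}$, and its $l$th power is injective on $V'_{a,l+1}\ominus V'_{a,l}$. It follows that the kernel of this power on $V'_{a,d}$ is exactly $V'_{a,l}$. The spaces $V'_{a,d}$ lie in different generalized eigenspaces of $M'$, and their dimensions sum to $d$. So $M'\in\cO$, and $u(M')\geq-T$ by continuity.
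\end{proof}

\subsection{Volume estimates}

\begin{lemma}[Crude volume bounds]
\label{lem:volume}
Let $R\geq1$, $0<t\leq1$, and $\Omega(R)=(24dR^2)^{2d^2}$. Then
\begin{align*}
 \vol\{M\in\cO:\|M\|\leq R\}&\leq\Omega(R),\\
 \vol\{M\in\cO:\|M\|\leq R,\ u(M)<d^2\log t\}&\leq\Omega(R)\,t^2 .
\end{align*}
\end{lemma}

\begin{proof}
Fix $a$ and order the eigenvalues with $z_a$ first. An orthonormal basis adapted to the flag
\[
 V_{a,1}\subset V_{a,2}\subset\cdots\subset G_a\subset G_a+V_{b,1}\subset\cdots
\]
gives the staircase form $M=U(\Theta+B)U^*$. Here $U$ is unitary, $\Theta$ is a fixed diagonal matrix with scalar blocks $z_bI$ of sizes $w_{b,l}$, and $B$ is strictly block upper triangular.

The matrix $U$ matters only through its image in the flag manifold $U(d)/\prod U(w_{b,l})$. In the quotient of the Frobenius metric, this manifold has diameter at most $\pi\sqrt d$. Its geodesics from the base point are the curves $\theta\mapsto e^{\theta X}$, with $X$ skew-Hermitian and zero on the diagonal blocks. We may therefore take $U=e^X$ for such an $X$ with $\|X\|\leq\pi\sqrt d$.

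Each of $X$ and $B$ has $m$ real coordinates. The pairs with $\|X\|\leq\pi\sqrt d$ and $\|\Theta+B\|\leq R$ lie in a cube of side $8dR$ in $\R^{2m}$. On these pairs the map $(X,B)\mapsto e^X(\Theta+B)e^{-X}$ is $3R$-Lipschitz, so it multiplies $2m$-dimensional Hausdorff measure by at most $(3R)^{2m}$. This proves the first bound.

Let $B_1,B_2,\ldots$ be the superdiagonal blocks of $B$ inside the part belonging to $z_a$. The block $B_j$ has $w_{a,j-1}$ rows and $w_{a,j}\leq w_{a,j-1}$ columns, and the map \eqref{eq:iso} is $B_1\cdots B_l$. If, for every $a$, all these blocks have smallest singular value at least $t$, then \eqref{eq:eu} gives $e^u\geq t^{d^2}$. So $u<d^2\log t$ forces, for some $a$ and $j$, a column of $B_j$ to lie within $\sqrt d\,t$ of the span of the other columns. There are at most $d$ choices of $a$, $j$ and the column.

Fix one choice and all parameters outside that column. The span is a proper complex subspace. In suitable orthonormal coordinates, one complex coordinate of the column therefore lies in a disc of radius $\sqrt d\,t$, and the others have modulus at most $R$. By Fubini's theorem, the parameters for this choice have measure at most $\pi dt^2(8dR)^{2m-2}$. Multiplying by $d(3R)^{2m}$ gives the second bound.
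\end{proof}

For a lower bound we use Lelong's inequality \cite[\S15]{chirka}: a closed analytic set of pure complex dimension $m$ has volume at least $\pi^m\gamma^{2m}/m!$ in any ball of radius $\gamma$ centered at one of its points. It applies to the irreducible variety $\overline{\cO}$, in which $\overline{\cO}\setminus\cO$ has lower dimension. The normalizing constant in \eqref{eq:mu} thus satisfies
\begin{equation}
\label{eq:Z}
 Z\geq e^{-1}\pi^m\gamma^{2m}/m!\geq e^{-1}(\gamma/d)^{2d^2}.
\end{equation}

\subsection{The energy estimate}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Write $r=\|M-M_0\|$. Lemma~\ref{lem:volume} gives
\[
 \int_{\cO}e^{-r^2/2}\,d\vol\leq\sum_{j\geq0}e^{-j^2/2}\,\Omega(j+2)\leq e^{O(d^2\ell)} .
\]
Since $\gamma\leq1$, this and \eqref{eq:Z} imply $\mu(r^2>L\gamma^2)\leq e^{-L/2+O(d^2\ell)}$. Choose $L=O(d^2\ell)$ so that this probability is at most $\beta/3$.

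Put $R=1+\sqrt{L+2}$, so that $\log R=O(\ell)$. By \eqref{eq:Z} and the second bound of Lemma~\ref{lem:volume},
\[
 \mu\bigl(\|M\|\leq R,\ u<d^2\log t\bigr)\leq t^2e^{O(d^2\ell)}.
\]
Hence there is a positive $T=O(d^4\ell)$ for which the event
\[
 \cG=\{r^2\leq L\gamma^2,\ u>-T\}
\]
has probability at least $1-2\beta/3$.

Define
\[
 v=(u+T)_+,\qquad \phi=\bigl(e^{-r^2/(2\gamma^2)}-e^{-L/2-1}\bigr)_+ .
\]
On the support of $\phi$ we have $r^2\leq(L+2)\gamma^2$ and $\|M\|\leq R$. There $v=O(d^4\ell)$ by \eqref{eq:upper}, and
\[
 |\nabla\phi|\leq\gamma^{-1}\sqrt{L+2}\;e^{-r^2/(2\gamma^2)} .
\]
By Proposition~\ref{prop:potential}, $\phi^2v$ is a nonnegative Lipschitz function with compact support in $\cO$. Because $u$ is subharmonic, integration by parts gives $\int\langle\nabla(\phi^2v),\nabla u\rangle\,d\vol\leq0$. Since $\nabla u=\nabla v$ where $v>0$, we get
\[
 \int\phi^2|\nabla v|^2\,d\vol\leq2\int\phi v\,|\nabla\phi|\,|\nabla v|\,d\vol .
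\]
The Cauchy--Schwarz inequality turns this into Caccioppoli's inequality
\[
 \int\phi^2|\nabla v|^2\,d\vol\leq4\int v^2|\nabla\phi|^2\,d\vol .
\]
On $\cG$ we have $|\nabla v|=\kappa$ and $\phi\geq\frac12e^{-r^2/(2\gamma^2)}$. Dividing by $Z$ yields
\[
 \int_{\cG}\kappa^2\,d\mu=O\bigl((d^4\ell)^2(L+2)\gamma^{-2}\bigr)=O\bigl(d^{10}\ell^3\gamma^{-2}\bigr).
\]
By Markov's inequality, the stated bound on $\kappa$ holds on $\cG$ outside a set of probability $\beta/3$. The bound on $\|M-M_0\|$ holds throughout $\cG$.
\end{proof}

\section{Beyond one eigenvalue: the general predictor}
\label{sec:general}

Assume the hypotheses of Theorem~\ref{thm:recovery}(b), and put $\eps=c_0K^{-22}$. The rational constant $c_0\leq1$ will be taken small, and no implied constant depends on it.

The eigenvalues of $A$ are of little use, since a block of size $k$ can scatter them over a distance $\eps^{1/k}$. We use further linear equations instead. Let $Y$ attain \eqref{eq:kappa}, let $C_a=p_a(M)$ attain the minimum in the definition of $\tau(M)$, and put $Y_a=C_aY$. Since $M\Lambda_b=z_b\Lambda_b$, we have $C_a\Lambda=\Lambda_a$. Multiplying $I-\Lambda=[M,Y]$ by $C_a$ then shows that
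\begin{equation}
\label{eq:system}
 [M,C_a]=0,\qquad C_a-\Lambda_a=[M,Y_a],\qquad N_a\Lambda_a=0,\qquad I-\sum_b\Lambda_b=[M,Y].
\end{equation}
Here $\|Y\|,\|C_a\|,\|\Lambda_a\|\leq K$ and $\|Y_a\|\leq K^2$. Also $s\leq K$ and $\|N_a\|_\op\leq2$.

\subsection{Locating the eigenvalues}

For $z\in\C$, let $f(z)$ be the minimum of
\[
 \|[A,C]\|^2+\|(A-zI)C-[A,H]\|^2+\eps^2\bigl(\|C\|^2+\|H\|^2\bigr)
\]
over all matrices $C,H$ with $\tr C=1$. Define
\[
 \cF=\{z\in\C:|z|<2,\ f(z)<40K^4\eps^2\}.
\]

\begin{lemma}[Eigenvalue test]
\label{lem:eigen}
Every $z_a$ belongs to $\cF$, and every point of $\cF$ is within $O(K^5\eps)$ of some $z_a$.
\end{lemma}

\begin{proof}
For $z=z_a$, take $C=C_a/m_a$ and $H=N_aY_a/m_a$. By \eqref{eq:system}, $\tr C=1$, $[M,C]=0$ and $N_aC=[M,H]$. Since $\|C\|\leq K$ and $\|H\|\leq2K^2$, we get $f(z_a)\leq(4+25+1+4)K^4\eps^2$.

Conversely, let $z\in\cF$, with minimizer $(C,H)$. Then $\|C\|,\|H\|=O(K^2)$, and both $[M,C]$ and $(M-zI)C-[M,H]$ have norm $O(K^2\eps)$. By \eqref{eq:cyclic},
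\[
 \sum_a\tr(C\Lambda_a)=\tr C-\tr\bigl(C[M,Y]\bigr)=1+O(K^3\eps).
\]
So $|\tr(C\Lambda_a)|\geq1/(2K)$ for some $a$. Put $B=C(M-zI)$. Both $[M,B]$ and $B-[M,H]$ have norm $O(K^2\eps)$. Using \eqref{eq:system}, \eqref{eq:cyclic} and $\tr([M,H]C_a)=0$, we obtain
\[
 (z_a-z)\tr(C\Lambda_a)=\tr(B\Lambda_a)=\tr(BC_a)-\tr\bigl(B[M,Y_a]\bigr)=O(K^4\eps).
\]
Thus $|z_a-z|=O(K^5\eps)$.
\end{proof}

The algorithm repeatedly finds a point of $\cF$ at distance more than $1/(2K)$ from all points recorded so far, and records a rational approximation within $\eps$ of it. It stops when no such point exists, or after $d$ points. The eigenvalues are at least $1/K$ apart. For small $c_0$, Lemma~\ref{lem:eigen} therefore shows that exactly one point $\widehat z_a$ is recorded for each eigenvalue, and that
\begin{equation}
\label{eq:zhat}
 |\widehat z_a-z_a|=O(K^5\eps),\qquad|\widehat z_a-z_a|\leq1/(8K).
\end{equation}

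\subsection{Recovering the block sizes}

Next we solve \eqref{eq:system} approximately. The unknowns are $\widehat Y$ and, for each $a$, matrices $\widehat C_a,\widehat Y_a$ and a Hermitian matrix $\widehat\Lambda_a$. The residuals are
\begin{equation}
\label{eq:residuals}
 [A,\widehat C_a],\qquad
 \widehat C_a-\widehat\Lambda_a-[A,\widehat Y_a],\qquad
 (A-\widehat z_aI)\widehat\Lambda_a,\qquad
 I-\sum_b\widehat\Lambda_b-[A,\widehat Y].
\end{equation}
The algorithm minimizes the sum of the squared norms of the residuals, plus $(K^4\eps)^2$ times the sum of the squared norms of the unknowns. It rounds the eigenvalues of $\widehat\Lambda_a$ and reports the nonzero ones as the block sizes at $\widehat z_a$.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}(b)]
At the exact solution of \eqref{eq:system}, each unknown has norm at most $K^2$, and each residual has norm $O(K^6\eps)$ by \eqref{eq:zhat}. There are $O(K)$ terms, so the minimum value is $O(K^{13}\eps^2)$. At the minimizer, every unknown thus has norm $O(K^3)$ and every residual has norm $O(K^7\eps)$. If $A$ and $\widehat z_a$ are replaced by $M$ and $z_a$ in \eqref{eq:residuals}, the residuals have norm $O(\rho)$, where $\rho=K^8\eps\leq1$.

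Write $W\in\cN_j$ to mean that
\[
 W=[M,D]+R\quad\text{with}\quad\|D\|=O(K^j),\quad\|R\|=O(K^j\rho).
\]
Multiplication on either side by $N_a$ preserves $\cN_j$. Multiplication by $C_a$, division by $z_a-z_b$, and summation of at most $K$ terms each raise $j$ by one. Left multiplication by $\widehat C_a$ raises $j$ by three, because
\[
 \widehat C_a[M,D]=[M,\widehat C_aD]-[M,\widehat C_a]D .
\]
From \eqref{eq:system} and the residual bounds we obtain
\begin{alignat*}{3}
 C_a-\Lambda_a&\in\cN_2,\qquad&N_aC_a&\in\cN_2,\qquad&I-\textstyle\sum_bC_b&\in\cN_3,\\
 \widehat C_a-\widehat\Lambda_a&\in\cN_3,&N_a\widehat C_a&\in\cN_3,&I-\textstyle\sum_b\widehat C_b&\in\cN_4 .
\end{alignat*}
For $a\neq b$,
\[
 (z_a-z_b)\widehat C_bC_a=(N_b\widehat C_b)C_a-\widehat C_b(N_aC_a)-[M,\widehat C_b]C_a\in\cN_5,
\]
so $\widehat C_bC_a\in\cN_6$. Consequently
\[
 \widehat C_a-C_a
 =\widehat C_a\Bigl(I-\sum_bC_b\Bigr)-\Bigl(I-\sum_b\widehat C_b\Bigr)C_a
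 +\sum_{b\neq a}\bigl(\widehat C_aC_b-\widehat C_bC_a\bigr)\in\cN_7 .
\]
The Hermitian matrix $W=\widehat\Lambda_a-\Lambda_a$ therefore lies in $\cN_7$, and $\|N_aW\|=O(\rho)$. Since $[M,D]=[N_a,D]$, Lemma~\ref{lem:trace} with $N=N_a$ gives
\[
 \|W\|^2=O(K^{14}\rho)=O(K^{22}\eps)=O(c_0).
\]
For small $c_0$ we have $\|W\|<1/2$. Weyl's inequality and Lemma~\ref{lem:size} show that the reported sizes are correct. Appendix~\ref{app:time} verifies the running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Put $q=2d/(g\gamma\beta)\geq2$ and $R=\lceil1+c_1d\sqrt\ell\,\rceil\leq q^{O(1)}$. On the event in Theorem~\ref{thm:smoothed}, we have $\|M/R\|\leq1$, $\kappa(M/R)=R\kappa(M)\leq q^{O(1)}$ and $g(M/R)\geq g/R$. By \eqref{eq:lagrange}, $K(M/R)\leq q^{O(s)}$. Apply Theorem~\ref{thm:recovery}(b) to $A/R$ with this bound as $K$.
\end{proof}

The factor $s$ enters only through \eqref{eq:lagrange}. It disappears whenever $\tau(M)$ is polynomially bounded for another reason, for instance when the spectral projectors are.

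\subsection{An explicit predictor}

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
Let $\widehat M_n$ be the empirical mean. Set $K_n=\lfloor n^{1/45}\rfloor$ and $\eps_n=c_0K_n^{-22}$. The rule $\Phi_n$ rounds $\widehat M_n$ to a dyadic matrix within $\eps_n/2$ and runs the algorithm of Theorem~\ref{thm:recovery}(b) with $K=K_n$. If $n\geq(K(M)+1)^{45}$, then $K_n\geq K(M)$, and the rule is correct whenever $\|\widehat M_n-M\|\leq\eps_n/2$.

We have $\E\|\widehat M_n-M\|^2\leq1/n$, and changing one observation changes $\|\widehat M_n-M\|$ by at most $2/n$. The bounded-differences inequality \cite{mcd} gives
\begin{equation}
\label{eq:mcd}
 \Pp\bigl(\|\widehat M_n-M\|>n^{-1/2}(1+x)\bigr)\leq e^{-x^2/2}\qquad(x\geq0).
\end{equation}
Since $\eps_n\geq c_0n^{-1/2+1/90}$, we may take $x$ of order $n^{1/90}$ once $n$ exceeds an absolute constant. Summing over all later times proves the displayed bound, with smaller $n$ absorbed into $c_3$. As $K(M)$ is finite for every $M$, the number of errors is finite almost surely.

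Diagonalizability over $\C$ means that all sizes equal $1$. For real $M$, a nonreal eigenvalue is at least $1/K_n$ from its conjugate. Hence $z_a$ is real exactly when $|\Im\widehat z_a|<1/(4K_n)$, and this decides diagonalizability over $\R$.

For nilpotent $M$, use \eqref{eq:mcd} with $x=\sqrt{2\log(1/\beta)}$ and Theorem~\ref{thm:recovery}(a) with $\eps=n^{-1/2}(1+x)$.
\end{proof}

\section{The two-block case and interpretive limits}
\label{sec:example}

We return to $M=\frac12J_k\oplus J_k$, with $k\geq3$. Proposition~\ref{prop:compare} gives $K(M)^2\leq32k^3$. So \eqref{eq:ridge}, with $\eps=1/(16000k^3)$, returns the sizes $(k,k)$ on every input within $\eps$ of $M$.

The staircase algorithm counts the singular values below a threshold, compresses the matrix to the orthogonal complement of the resulting kernel, and repeats. Let $x_1,\ldots,x_k$ and $y_1,\ldots,y_k$ be the standard bases of the two blocks, and put
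\[
 A=M+2^{1-k}x_1y_1^*,\qquad v_j=y_j-2^{\,j+1-k}x_{j+1}\quad(1\leq j\leq k-1).
\]
Then $A$ has the Jordan chains
\[
 y_k\mapsto\cdots\mapsto y_1\mapsto2^{1-k}x_1\mapsto0,\qquad v_{k-1}\mapsto\cdots\mapsto v_1\mapsto0,
\]
of lengths $k+1$ and $k-1$. Let $H_j=\spn\{x_j,y_{j-1}\}$ for $1\leq j\leq k+1$, omitting undefined vectors. These spaces are orthogonal, and $A$ maps $H_{j+1}$ to $H_j$ with all nonzero singular values at least $1/2$. For $1\leq l\leq k-1$,
\[
 \ker A^l=H_1\oplus\cdots\oplus H_l\oplus\C v_l .
\]
The compression of $A$ to $(\ker A^l)^\perp$ consists of some of the maps $H_{j+1}\to H_j$ and one rank-one map $H_{l+2}\to H_{l+1}\ominus\C v_l$. The latter has norm at least $1/2$ if $l\leq k-2$. It has norm $1/\sqrt2$ if $l=k-1$, since $v_{k-1}=y_{k-1}-x_k$. The compression for $l=k$ is zero.

Every singular value that the staircase algorithm meets is thus $0$ or at least $1/2$. With any threshold in $(0,1/2)$ it returns $(k+1,k-1)$, although the noise is only $2^{1-k}$. On the same input, \eqref{eq:ridge} returns $(k,k)$ for all $k\geq30$.

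The results have the following limits.
\begin{enumerate}[(i)]
 \item No method has a polynomial guarantee that omits one of $\kappa$, $g$ and $\tau$. For $\kappa$, compare $0$ with $tJ_2$ as $t\to0$. For $g$, compare $0$ with $\diag(0,t)$. For $\tau$, compare $J_d$ with $J_d+2^{-d}e_de_1^*$, which has simple spectrum, $g\geq2/d$ and $\kappa\leq d^{3/2}$ by Proposition~\ref{prop:compare}. Theorem~\ref{thm:smoothed} controls $\kappa$ on all classes, but it does not control $\tau$ when there are many distinct eigenvalues.
 \item The smoothed bound concerns complex similarity classes. Theorems~\ref{thm:recovery} and~\ref{thm:prediction} apply to real matrices, but we have not proved a smoothed bound for real classes.
 \item The algorithm finds eigenvalues and block sizes. It does not produce a Jordan basis, and it does not claim to find the most degenerate Jordan structure near $A$.
 \item The exponents $22$ and $45$, and the power of $d$ in Theorem~\ref{thm:smoothed}, have not been optimized.
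\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

Long Jordan blocks do not by themselves require exponentially accurate data. Their sizes are the eigenvalues of a Hermitian solution of a linear system, and a trace identity keeps that solution stable. The associated condition number is the gradient of a plurisubharmonic potential, so it is polynomially bounded on most of every complex similarity class. The result is a polynomial-time predictor for the full Jordan type, with finitely many errors for every mean and an explicit bound on the last one.

Natural next questions are whether the smoothed bound holds on real similarity classes, whether the exponent $2$ in Theorem~\ref{thm:recovery}(a) can be lowered, and whether a similar operator reveals the Kronecker structure of a matrix pencil.

\section{Disclosure}

This paper was written by Claude, an AI system made by Anthropic, taking \cite{zhao} as its starting point. No numerical experiments were run, and the proofs have not been refereed.

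\appendix

\section{Deterministic bounds on the condition number}
\label{app:bounds}

The singular values of $Y\mapsto[M,Y]$ are a classical measure of the sensitivity of a canonical form \cite{eek}. They control $\kappa$, as does a direct computation for weighted shifts.

\begin{proposition}
\label{prop:compare}
\leavevmode
\begin{enumerate}[(a)]
 \item If $\sigma$ is the smallest nonzero singular value of $Y\mapsto[M,Y]$, then $\kappa(M)\leq2d/\sigma$.
 \item Let $M$ be a direct sum of upper bidiagonal blocks, each with constant diagonal and with superdiagonal entries of modulus at least $\omega>0$. Then $\kappa(M)\leq d^{3/2}/\omega$.
 \item For $d\geq2$, the matrix $M=J_d+2^{-d}e_de_1^*$ has simple spectrum, $g(M)\geq2/d$ and $\kappa(M)\leq d^{3/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from $\|I-\Lambda\|\leq\sqrt d+d$.

For (b), note that $\Lambda$ respects direct sums. A block of size $k$ with superdiagonal entries $\omega_1,\ldots,\omega_{k-1}$ has $\Lambda=ke_1e_1^*$. The matrix $Y=\sum_{j<k}(j-k)\omega_j^{-1}e_{j+1}e_j^*$ solves $[M,Y]=I-\Lambda$ on this block, and $\|Y\|^2\leq k^3/\omega^2$. Sum over the blocks.

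In (c), the eigenvalues are the solutions of $z^d=2^{-d}$, which are at least $\sin(\pi/d)\geq2/d$ apart. The eigenvectors $(1,z,\ldots,z^{d-1})$ have equal norms, so $\Lambda$ is diagonal by orthogonality of characters. Let $t_j$ be the sum of the first $j$ diagonal entries of $I-\Lambda$. Then $|t_j|\leq d$ and $t_d=0$. For $Y=\sum_{j<d}t_je_{j+1}e_j^*$ we have $[e_de_1^*,Y]=0$ and $[J_d,Y]=I-\Lambda$.
\end{proof}

\section{Running time and measurability}
\label{app:time}

The objective defining $f(z)$ is a positive definite Hermitian form in $2d^2$ complex variables. Its matrix $Q(z)$ has entries that are polynomials of degree at most two in $\Re z$ and $\Im z$, with coefficients in $\Q(i)$. If the vector $b$ represents the functional $\tr C$, then
\[
 f(z)=\frac1{b^*Q(z)^{-1}b}=\frac{\det Q(z)}{b^*\operatorname{adj}(Q(z))\,b}.
\]
Numerator and denominator are positive polynomials of degree $O(d^2)$ in two real variables. They can be computed in polynomial time by evaluation and interpolation.

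Each of the at most $d$ searches in $\cF$ is therefore a system of polynomial inequalities in \emph{two} real variables. For a fixed number of variables, feasibility can be decided, and an algebraic sample point computed, in time polynomial in the number, degrees and bit sizes of the polynomials \cite[Chapter~13]{bpr}. The sample point can be rounded to accuracy $\eps$ in time polynomial also in $\log(1/\eps)$. The recorded points have $O(\log(2/\eps))$ bits, so sizes do not grow from one search to the next.

The minimizations for \eqref{eq:ridge} and \eqref{eq:residuals} are positive definite quadratic problems in $O(d^2)$ and $O(d^3)$ real variables. For rational data, Gaussian elimination solves them exactly in polynomial time. The number of eigenvalues of $\widehat\Lambda_a$ in each interval $(j-\frac12,j+\frac12)$, $1\leq j\leq d$, is found by exact inertia computations. These steps terminate in polynomial time on every input, whether or not the hypotheses of Theorem~\ref{thm:recovery} hold.

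Finally, $\Phi_n$ depends on the sample only through a dyadic rounding of $\widehat M_n$, so it is a Borel function of $X_1,\ldots,X_n$.

\end{document}
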